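# Optimal and κ-Free Regret for Neural Logistic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a neural logistic bandit, rewards are binary and their log-odds form an unknown function of bounded norm for the tangent kernel of a ReLU network. Bae and Lee (2025) proved regret $\widetilde O(\widetilde d\sqrt{T/\kappa^*}+\kappa\widetilde d^{\,2})$ for this problem. Here $\widetilde d$ is the effective dimension, $1/\kappa^*$ is the average reward variance of the optimal arms, and $1/\kappa$ is the smallest variance in the model. We improve the bound to $\widetilde O(\sqrt{\widetilde d\,T/\kappa^*}+\widetilde d)$. Both powers of $\widetilde d$ are halved, and $\kappa$ disappears from every term. The underlying theorem allows any number of arms and adaptively chosen arm sets. We show that both terms are necessary up to logarithmic and depth factors, and that no such bound holds for general feature maps. The proof rests on a variance-adaptive confidence band whose radius contains no log-determinant.

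## 1. Introduction

Many sequential decision problems return one bit of feedback, such as a click. Logistic bandits model this bit through log-odds that are linear in the arm (Filippi et al., 2010). *Neural logistic bandits* replace the linear function by one that a wide ReLU network can represent near its initialization (Verma et al., 2025; Bae and Lee, 2025).

Two quantities limit the known guarantees. The first is $\kappa$, which can be exponential in the norm $S$ of the latent function. The second is the effective dimension $\widetilde d$. It typically grows polynomially with the horizon $T$, so a bound of order $\widetilde d\sqrt T$ can exceed $T$ (Kassraie and Krause, 2022; Deb et al., 2024).

The strongest regret theorem of Bae and Lee (2025, Theorem 5.2) gives
$$
\widetilde O\Big(S^2\widetilde d\sqrt{T/\kappa^*}+S^{2.5}\sqrt{\widetilde d\,T/\kappa^*}+S^4\kappa\widetilde d^{\,2}+S^{4.5}\kappa\widetilde d^{\,1.5}+S^5\kappa\widetilde d\Big). \tag{1}
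$$
This is sublinear only if $\widetilde d=o(\sqrt{T/\kappa})$. The kernel analyses of Metelli et al. (2025) and Akhavan et al. (2025) have the same powers of the dimension and retain a term exponential in $S$. Bae and Lee (2026) reach a square-root dependence on the dimension for finitely many arms, but $\kappa$ returns to the leading term. Table 1 compares these results.

**Table 1.** Regret for neural, kernel and data-adaptive logistic bandits. In each row $\widetilde d$ is that paper's log-determinant complexity. Factors of $S$ are omitted.

| Algorithm | Leading term | Additive term |
|---|---|---|
| NCBF-UCB (Verma et al., 2025) | $\kappa\widetilde d\sqrt T$ | – |
| NeuralLog-UCB-2 (Bae and Lee, 2025) | $\widetilde d\sqrt{T/\kappa^*}$ | $\kappa\widetilde d^{\,2}$ |
| GKB-UCB (Metelli et al., 2025) | $\widetilde d\sqrt{T/\kappa^*}$ | $\kappa\widetilde d^{\,2}$ |
| SupSplitLog (Bae and Lee, 2026) | $\kappa\sqrt{\widetilde d\,T}$ | $\kappa^{2.5}\widetilde d^{\,2.5}$ |
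| **LocalLog-UCB** (Algorithm 1) | $\sqrt{\widetilde d\,T/\kappa^*}$ | $\widetilde d$ |

The earlier analyses treat the features as arbitrary vectors. We use the fact that the ReLU tangent kernel admits sharply localized functions of small norm in every input dimension. As a result, the effective dimension already pays for exploring each neighborhood separately. Within a neighborhood the reward variance is nearly constant, so $\kappa$ never enters. We prove three results.

- **Regret.** In the setting of (1), with the same $\widetilde d$, LocalLog-UCB has regret $\widetilde O(\sqrt{S\widetilde d\,T/\kappa^*}+S\widetilde d)$ (Corollary 4.3). The main result, Theorem 4.2, holds for all regularization levels at once. At level $1/S^2$, no power of $S$ multiplies the effective dimension. Bae and Lee (2025) left the removal of this factor open.
- **Confidence band.** For depth at least three, we bound the prediction error by $\widetilde O(1)$ times the variance-weighted feature norm, wherever this bound is below one (Theorem 3.1). The self-normalized approach has the multiplier $\widetilde O(S^2\sqrt{\widetilde d})$.
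- **Optimality.** When the best mean is at most $1/2$, we determine the minimax regret on every fixed arm set up to logarithmic and depth factors, under two mild size conditions (Theorem 5.1). The additive term is also necessary (Proposition 5.2).

## 2. Preliminaries

**Logistic bandits.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, let $\mathcal X\subseteq\mathbb S$, and let $h:\mathcal X\to\mathbb R$ be fixed and unknown. In round $t\in[T]$ the agent sees a nonempty finite set $\mathcal X_t\subseteq\mathcal X$, which may have any size and may depend on the past. It plays $x_t\in\mathcal X_t$. Let $\mathcal G_t$ be the $\sigma$-field of everything up to and including this choice. Given $\mathcal G_t$, the reward is $r_t\sim\mathrm{Bern}(\mu(h(x_t)))$, where $\mu(z)=1/(1+e^{-z})$. With $x_t^*$ a maximizer of $h$ over $\mathcal X_t$, set
$$
\mathrm{Regret}(T)=\sum_{t=1}^T\big[\mu(h(x_t^*))-\mu(h(x_t))\big],\qquad V:=\frac T{\kappa^*}:=\sum_{t=1}^T\dot\mu(h(x_t^*)).
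$$
We often use $\dot\mu=\mu(1-\mu)\le1/4$ and the following consequence of $|\ddot\mu|\le\dot\mu$:
$$
\dot\mu(z')\le e^{|z-z'|}\dot\mu(z). \tag{2}
$$

**Neural bandits.** We use the neural tangent kernel (NTK) of the fully connected ReLU network of depth $L\ge2$, normalized as in Zhou et al. (2020) and Bae and Lee (2025). For $\zeta\in[-1,1]$, put
$$
\psi_0(\zeta)=1-\frac{\arccos\zeta}{\pi},\qquad \psi_1(\zeta)=\zeta\psi_0(\zeta)+\frac{\sqrt{1-\zeta^2}}{\pi}.
$$
Starting from $\Sigma_1=\Theta_1=\zeta$, define
$$
\Sigma_{l+1}=\psi_1(\Sigma_l),\qquad \Theta_{l+1}=\Theta_l\,\psi_0(\Sigma_l)+\Sigma_{l+1},\qquad k=\frac{\Theta_L+\Sigma_L}{2}.
$$
The NTK is $k(x^\top y)$. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS), with feature map $\phi$. Given a known $S\ge1$, define
$$
\rho(x,y)=S\|\phi(x)-\phi(y)\|=S\sqrt{2k(1)-2k(x^\top y)}.
$$

**Assumption 2.1.** For all $x,y\in\mathcal X$, $|h(x)-h(y)|\le\rho(x,y)$.

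By Cauchy–Schwarz, this holds whenever $\|h\|_{\mathcal H}\le S$. Bae and Lee (2025) consider $TK$ contexts with NTK matrix $\mathbf H\succ0$ and a vector $\mathbf h$ of latent values satisfying $2\mathbf h^\top\mathbf H^{-1}\mathbf h\le S^2$. The minimum-norm interpolant of $\mathbf h$ has squared norm $\mathbf h^\top\mathbf H^{-1}\mathbf h$. Their condition therefore implies Assumption 2.1, with $\mathcal X$ the set of those contexts.

**Notation.** Throughout, $T\ge10$ and $\delta\in(0,1)$. For $\lambda>0$, set
$$
\iota=\log(2T^3/\delta),\qquad \Lambda=30S^2L^2\sqrt{\log T},\qquad \beta_\lambda=\iota+\lambda\Lambda.
$$
A ball is a set $\mathcal B(x,\epsilon)=\{y\in\mathbb S:\rho(x,y)\le\epsilon\}$ with $x\in\mathbb S$. We write $N_t(x,\epsilon)$ for the number of $i\le t$ with $x_i\in\mathcal B(x,\epsilon)$, and $\|v\|_A^2=\langle v,Av\rangle$. The symbol $\widetilde O$ hides logarithms of $T$ and $1/\delta$ and powers of $L$. It hides no dependence on $d$, $\kappa$ or the number of arms.

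## 3. A Variance-Adaptive Confidence Band without the Log-Determinant

We first define the band and state its guarantee, and then compare it with self-normalized bounds.

Let $\omega(z)=\arcsin\sqrt{\mu(z)}$ be the variance-stabilizing transform. It increases from $\omega(-\infty)=0$ to $\omega(\infty)=\pi/2$, and $\omega'=\frac12\sqrt{\dot\mu}$. We set $\omega^{-1}(a)=-\infty$ for $a\le0$ and $\omega^{-1}(a)=\infty$ for $a\ge\pi/2$.

Each played arm starts a running average at every radius in $\mathcal T=\{2^{-j}:j=0,\dots,\lfloor\log_2T\rfloor\}$. For $s\le t$ and $\tau\in\mathcal T$, let
$$
I_t(s,\tau)=\{i:s\le i\le t,\ \rho(x_i,x_s)\le\tau\}.
$$
Let $n_t(s,\tau)\ge1$ be the size of this set, let $\widehat p_t(s,\tau)$ be its average reward, and put $a_t(s,\tau)=\arcsin\sqrt{\widehat p_t(s,\tau)}$. Define
$$
\begin{aligned}
\overline h_t(x)&=\min_{s\le t,\ \tau\in\mathcal T}\Big\{\omega^{-1}\Big(a_t(s,\tau)+\sqrt{\iota/n_t(s,\tau)}\Big)+\tau+\rho(x,x_s)\Big\},\\
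\underline h_t(x)&=\max_{s\le t,\ \tau\in\mathcal T}\Big\{\omega^{-1}\Big(a_t(s,\tau)-\sqrt{\iota/n_t(s,\tau)}\Big)-\tau-\rho(x,x_s)\Big\},
\end{aligned}\tag{3}
$$
with $\overline h_0=\infty$ and $\underline h_0=-\infty$.

**Theorem 3.1.** *Under Assumption 2.1 and for any sampling rule, with probability at least $1-\delta$ the following hold for all $0\le t\le T$ and $x\in\mathcal X$.*

*(i) $\underline h_t(x)\le h(x)\le\overline h_t(x)$.*

*(ii) If $\epsilon\in(0,1]$ and $\overline h_t(x)-h(x)\ge\epsilon$, then every real $z\in[h(x),\overline h_t(x)]$ satisfies*
$$
\dot\mu(z)\,N_t(x,\epsilon/20)\le136\,\iota/\epsilon^2.
$$
*The symmetric statement holds for $\underline h_t$.*

*(iii) If $L\ge3$, then for every $\lambda>0$,*
$$
\min\{1,\ \overline h_t(x)-\underline h_t(x)\}\le40\sqrt{\beta_\lambda}\,\|\phi(x)\|_{H_t^{-1}},
$$
*where $H_t=\lambda I+\sum_{i\le t}\dot\mu(h(x_i))\,\phi(x_i)\otimes\phi(x_i)$.*

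The proof is in Appendix C. The regret analysis needs only (i) and (ii), so it also covers $L=2$.

The Bernstein inequality of Bae and Lee (2025, Theorem 3.1) bounds the $H_t^{-1}$-norm of the noise martingale by $\widetilde O(\sqrt{\log\det(H_t/\lambda)})$. Its role is to control prediction errors, which it does with a multiplier of order $S^2\sqrt{\widetilde d}$. In (iii) the multiplier is $\widetilde O(1)$ at $\lambda=1/S^2$.

Later work extends and sharpens the martingale inequality (Akhavan et al., 2025; Metelli et al., 2025; Janz, 2026), but keeps the log-determinant. Some dimension factor is unavoidable there: under a fixed design, the expected squared norm of the martingale is $\operatorname{tr}(I-\lambda H_t^{-1})$. For general features and adaptive designs, even pointwise bounds must pay such a factor (Lattimore, 2023; Hu and Simchi-Levi, 2026). Part (iii) avoids it by using a different estimator and the structure of the ReLU kernel.

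## 4. Neural Logistic Bandits with Local UCB

The algorithm plays the arm at which the upper edge of the band is highest.

> **Algorithm 1: LocalLog-UCB**
>
> **Input:** horizon $T$, depth $L$, norm parameter $S$, confidence level $\delta$.
>
> For $t=1,\dots,T$:
> 1. Play $x_t\in\arg\max_{x\in\mathcal X_t}\overline h_{t-1}(x)$ and observe $r_t$.
> 2. Create an empty record $(t,\tau)$ for each $\tau\in\mathcal T$.
> 3. Add $r_t$ to every record $(s,\tau)$ with $\rho(x_t,x_s)\le\tau$, and define $\overline h_t$ by (3).

The architecture enters only through $\rho$. No network is trained, and round $t$ costs $O(|\mathcal X_t|\,t\,(d+L)+t\log T)$ operations.

**Definition 4.1.** For weights $u\in[0,1/4]^T$ and $\lambda>0$, let
$$
M(u)=\sum_{t=1}^Tu_t\,\phi(x_t)\otimes\phi(x_t),\qquad d_\lambda(u)=\operatorname{tr}\big[M(u)(M(u)+\lambda I)^{-1}\big].
$$
The *variance-weighted effective dimension* is $d_\lambda=d_\lambda(w)$, where
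$$
w_t=\max\{\dot\mu(z):h(x_t)\le z\le h(x_t^*)\}.
$$

This quantity uses only the features of the played arms. The map $u\mapsto d_\lambda(u)$ is nondecreasing, because $M\mapsto I-\lambda(M+\lambda I)^{-1}$ is operator monotone.

**Theorem 4.2.** *Under Assumption 2.1, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $\lambda>0$ simultaneously,*
$$
\mathrm{Regret}(T)\le230\sqrt{\beta_\lambda d_\lambda\,T/\kappa^*}+2800\,\beta_\lambda d_\lambda\log T.
$$
*In particular, $\mathrm{Regret}(T)=\widetilde O\big(\sqrt{d_{1/S^2}\,T/\kappa^*}+d_{1/S^2}\big)$.*

To compare with (1), we recall its setting. There are $TK$ fixed contexts with $\mathbf H\succeq\lambda_{\mathbf H}I$ and $2\mathbf h^\top\mathbf H^{-1}\mathbf h\le S^2$. The network width satisfies, among other requirements,
$$
m\ge C_0T^4K^4L^6\log(T^2K^2L/\delta)/\lambda_{\mathbf H}^4.
$$
Let $G$ be the matrix whose columns are the network gradients at initialization on these contexts, divided by $\sqrt m$. Then
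$$
\widetilde d=\log\det\Big(I+\frac{R}{\lambda_0}GG^\top\Big),\qquad \lambda_0=\frac{8\sqrt2\,C_1\sqrt L\,\log(4/\delta)}{S},
$$
where $R\ge\dot\mu(0)=1/4$ and $C_0,C_1$ are absolute constants.

**Corollary 4.3.** *In this setting, with probability at least $1-2\delta$, Algorithm 1 satisfies*
$$
\mathrm{Regret}(T)=\widetilde O\Big(\sqrt{S\,\widetilde d\,T/\kappa^*}+S\,\widetilde d\Big).
$$

The width condition serves only to compare $d_\lambda$ with the finite-width quantity $\widetilde d$.

*Remark 4.4.* For fixed $d$ and $L$, the sphere is covered by $O(\ell^{-(d-1)})$ Euclidean balls of radius $\ell$. Lemmas B.1 and B.4 with $\ell=(S^2T)^{-1/d}$ then give $d_{1/S^2}=O((S^2T)^{1-1/d})$. So Theorem 4.2 is sublinear for every context sequence in fixed dimension.

*Remark 4.5.* The proof uses the selection rule only through $\overline h_{t-1}(x_t)\ge h(x_t^*)$. Let $U_{t-1}$ be any other upper confidence bound for $h$, for instance one built from a trained network. Maximizing $\min\{\overline h_{t-1},U_{t-1}\}$ preserves this inequality whenever $U_{t-1}\ge h$. On that event, Theorem 4.2 also holds for the combined rule.

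## 5. Matching Lower Bounds

Fix any finite $\mathcal X\subset\mathbb S$, offered in every round, and any $z_0\le0$. Consider the class
$$
\mathcal F=\Big\{h\in\mathcal H:\ \|h\|_{\mathcal H}\le S,\ \max_{x\in\mathcal X}h(x)=z_0\Big\}.
$$
Every $h\in\mathcal F$ has $1/\kappa^*=\nu:=\dot\mu(z_0)$ and $w_t=\nu$ for all $t$. Hence $V=\nu T$, and $d_{1/S^2}$ is at most
$$
\gamma:=\max_{x_1,\dots,x_T\in\mathcal X}d_{1/S^2}(\nu,\dots,\nu).
$$

**Theorem 5.1.** *If $S\ge4(1+|z_0|)$ and $\gamma\ge8$, then for an absolute constant $C$,*
$$
\frac{\min\{V,\sqrt{\gamma V}\}}{500\,L(\log T)^{1/4}}\ \le\ \inf_{\text{algorithms}}\ \sup_{h\in\mathcal F}\ \mathbb E\,\mathrm{Regret}(T)\ \le\ CL\log T\cdot\min\{V,\sqrt{\gamma V}\}.
$$
*Algorithm 1 with $\delta=1/T$ attains the upper bound.*

In this regime the dependence on the arm set, $S$, $T$ and $\kappa^*$ is therefore optimal jointly. The next result concerns the additive term and the role of the kernel.

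**Proposition 5.2.**

*(a) Let $2\le K\le T$ and $S=\sqrt2\log T$, and let $\mathcal X$ consist of $K$ orthonormal vectors, so that $d_\lambda\le K$. Every algorithm has expected regret at least $K/15$ for some $h$ with $\|h\|_{\mathcal H}\le S$ and $T/\kappa^*\le1$.*

*(b) There is a linear logistic bandit with unit features, dimension $O(\log T)$ and parameter norm $8\log T$ whose minimax regret is $\Omega(T)$.*

By (a), the term linear in the effective dimension cannot be dropped. By (b), no argument valid for arbitrary features can prove Theorem 4.2. Both results of this section are proved in Appendix D.

## 6. Regret Analyses

The following counting lemma takes the place of the elliptical potential lemma. For $A\subseteq\mathbb S$, write $u(A)=\sum_{t:x_t\in A}u_t$.

**Lemma 6.1.** *Let $0\le u_t\le w_t$ for all $t$, and let $\epsilon\in(0,1]$. If $u(\mathcal B)\le b$ for every ball $\mathcal B$ of radius $\epsilon$, then for all $\lambda>0$,*
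$$
\sum_{t=1}^Tu_t\le\big(2b+1+\lambda\Lambda/\epsilon^2\big)\,d_\lambda.
$$

The proof is in Appendix B.

### 6.1 Proof of Theorem 4.2

Work on the event of Theorem 3.1. The rest of the argument is deterministic, so we may fix any $\lambda>0$. Write
$$
D_t=h(x_t^*)-h(x_t),\qquad v_t=\dot\mu(h(x_t))\le w_t,\qquad \Delta_t=\mu(h(x_t^*))-\mu(h(x_t)).
$$
Part (i) and the selection rule give $h(x_t^*)\le\overline h_{t-1}(x_t^*)\le\overline h_{t-1}(x_t)$. Apply part (ii) at the point $z$ that attains $w_t$. For every $\epsilon\in(0,1]$, this yields
$$
D_t\ge\epsilon\quad\Longrightarrow\quad w_t\,N_{t-1}(x_t,\epsilon/20)\le136\,\iota/\epsilon^2. \tag{4}
$$

**Rounds with $D_t\le1$.** Fix $\epsilon\in(0,1]$ and put $u_t=v_t\mathbf 1\{\epsilon\le D_t\le1\}$. Take a ball $\mathcal B$ of radius $\epsilon/40$ with $u(\mathcal B)>0$, and let $t$ be the last round with $x_t\in\mathcal B$ and $u_t>0$. Every earlier $x_i\in\mathcal B$ lies within $\epsilon/20$ of $x_t$, so $v_i\le e^{1/20}v_t$ by Assumption 2.1 and (2). By (4),
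$$
u(\mathcal B)\le\tfrac14+e^{1/20}v_tN_{t-1}(x_t,\epsilon/20)\le\tfrac14+143\,\iota/\epsilon^2.
$$
Lemma 6.1 at radius $\epsilon/40$, with $\iota\ge1$, gives $\sum_tu_t\le1600\beta_\lambda d_\lambda/\epsilon^2$. By (2), we also have $\sum_tu_t\le eV$.

When $D_t\le1$, (2) gives $\Delta_t\le v_t(e^{D_t}-1)\le(e-1)v_tD_t$. Writing $D_t=\int_0^1\mathbf 1\{\epsilon\le D_t\}\,d\epsilon$, we obtain
$$
\sum_{t:D_t\le1}\Delta_t\le(e-1)\int_0^1\min\Big\{eV,\ \frac{1600\beta_\lambda d_\lambda}{\epsilon^2}\Big\}\,d\epsilon\le230\sqrt{\beta_\lambda d_\lambda V}. \tag{5}
$$
The last step uses $\int_0^\infty\min\{A,B/\epsilon^2\}\,d\epsilon=2\sqrt{AB}$.

**Rounds with $D_t>1$.** These are the rounds for which earlier analyses pay $\kappa$. We charge each one to $w_t$, using $\Delta_t\le4w_t$. This inequality follows from three cases:

- If $h(x_t^*)\le0$, then $\Delta_t\le\mu(h(x_t^*))\le2\dot\mu(h(x_t^*))$.
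- If $h(x_t)\ge0$, then $\Delta_t\le1-\mu(h(x_t))\le2v_t$.
- Otherwise $w_t=1/4$.

Put $u_t=w_t\mathbf 1\{D_t>1\}$ and take a ball $\mathcal B$ of radius $1/40$. If $t$ is the $(n+1)$-st round with $x_t\in\mathcal B$ and $D_t>1$, then $N_{t-1}(x_t,1/20)\ge n$. For $n\ge1$, (4) with $\epsilon=1$ gives $w_t\le136\iota/n$. Thus
$$
u(\mathcal B)\le\tfrac14+136\,\iota\,(1+\log T)\le200\,\iota\log T.
$$
Lemma 6.1 and $T\ge10$ now give
$$
\sum_{t:D_t>1}\Delta_t\le4\big(400\,\iota\log T+1+1600\lambda\Lambda\big)d_\lambda\le2800\,\beta_\lambda d_\lambda\log T. \tag{6}
$$
Adding (5) and (6) proves the theorem. ∎

### 6.2 Proof of Corollary 4.3

Lemma B.1 of Zhou et al. (2020) states that if $m\ge CL^6\log(TKL/\delta)/\varepsilon^4$, then $\|G^\top G-\mathbf H\|_F\le TK\varepsilon$ with probability at least $1-\delta$. Taking $\varepsilon=\lambda_{\mathbf H}/(2TK)$ gives $\mathbf H\preceq2G^\top G$.

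The played arms are among the $TK$ contexts, $w_t\le1/4$, and $a/(1+a)\le\log(1+a)$ for $a\ge0$. Hence
$$
d_{2\lambda_0}\le\log\det\Big(I+\frac{\mathbf H}{8\lambda_0}\Big)\le\log\det\Big(I+\frac{G^\top G}{4\lambda_0}\Big)\le\widetilde d.
$$
Since $\beta_{2\lambda_0}=\iota+2\lambda_0\Lambda=\widetilde O(S)$, the claim follows from Theorem 4.2 with $\lambda=2\lambda_0$. ∎

## 7. Conclusion and Future Work

For the ReLU tangent kernel, logistic bandits admit regret $\widetilde O(\sqrt{\widetilde d\,T/\kappa^*}+\widetilde d)$, with no dependence on the worst-case variance. The result is specific to the kernel and does not sharpen the self-normalized inequality for arbitrary features.

A factor of order $L^2(\log T)^{5/4}$ separates the two bounds in Theorem 5.1. When the best mean exceeds $1/2$, we have shown that the additive term is necessary on some arm sets, but not on each one. It also remains open whether an index computed from a gradient-trained network alone can reach the same rate.

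## A. Related Work

**Logistic bandits.** Faury et al. (2020) moved $\kappa$ out of the leading term, and Abeille et al. (2021) identified the scale $\sqrt{T/\kappa^*}$. Proposition 5.2(b) is a version of the hard instances of Dong et al. (2019).

**Neural bandits.** Zhou et al. (2020) introduced the NTK analysis used in this literature. Kassraie and Krause (2022) obtained a square-root dependence on the information gain for sub-Gaussian rewards and finitely many arms. Reductions to online regression (Foster and Krishnamurthy, 2021; Deb et al., 2024) can avoid $\kappa$, but pay polynomial factors in the number of arms. With few arms their bounds can be smaller than ours, since the regret of a regression oracle can depend additively on $\lambda S^2$.

**Local methods.** Algorithm 1 descends from zooming (Kleinberg et al., 2008; Slivkins, 2014) and nearest-neighbor UCB (Reeve et al., 2018). Its intervals are a Hellinger relaxation of KL-UCB (Garivier and Cappé, 2011). Shekhar and Javidi (2020) and Lee and Javidi (2025) apply local methods to RKHS bandits through Hölder embeddings in fixed dimension. Our analysis differs by charging logistic regret to the variance-weighted effective dimension of the realized arms.

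**Kernel tools and lower bounds.** Bietti and Mairal (2019) proved Hölder continuity of the NTK feature map, and Chen and Xu (2021) studied its Taylor coefficients. High powers of the inner product were used to separate data points by Panigrahi et al. (2020). The variational view of leverage scores in Lemma B.3 is that of Pauwels et al. (2018). Theorem 5.1 follows the bump method of Scarlett et al. (2017). Ma and Scarlett (2026) prove an effective-dimension lower bound for general kernels with Gaussian rewards.

## B. Useful Lemmas for the Neural Tangent Kernel

Unrolling the recursion gives
$$
\Theta_L=\sum_{l=1}^L\Sigma_l\prod_{i=l}^{L-1}\psi_0(\Sigma_i). \tag{7}
$$
We have $\psi_1'=\psi_0$, $\psi_1(-1)=0$, $\psi_1(0)=1/\pi$ and $\psi_0(1)=\psi_1(1)=1$. The arcsine series gives
$$
\psi_0(\zeta)=\frac12+\sum_{j\ge0}\alpha_j\zeta^{2j+1},\qquad \alpha_j=\frac{\binom{2j}{j}4^{-j}}{\pi(2j+1)}.
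$$
For $j\ge1$, the bound $\binom{2j}j4^{-j}\ge1/(2\sqrt j)$ gives $\alpha_j\ge j^{-3/2}/(6\pi)$. Hence
$$
\sum_{j\ge J}\alpha_j\ge\frac1{3\pi\sqrt J}\qquad(J\ge1). \tag{8}
$$

Call a power series *normalized* if its coefficients are nonnegative and sum to one. Both $\psi_0$ and $\psi_1$ are normalized, and the property is preserved by products and compositions.

A series with nonnegative summable coefficients defines a positive semidefinite kernel on $\mathbb S$. By the inclusion theorem of Aronszajn (1950), if the difference $k_2-k_1$ of two kernels is positive semidefinite, then the RKHS of $k_1$ embeds contractively in that of $k_2$. So whenever $g$ and $k-g$ have nonnegative coefficients,
$$
\|g(x^\top\cdot)\|_{\mathcal H}^2\le g(1)\qquad\text{for all }x\in\mathbb S. \tag{9}
$$

Let $F=\zeta\prod_{i=1}^{L-1}\psi_0(\Sigma_i)$ be the first summand of (7). Then $k-F/2$ has nonnegative coefficients. Also $k(0)\ge\Sigma_L(0)\ge1/\pi$. Applying (9) to $g=F/2$ and $g=1/\pi$ yields
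$$
\|F(x^\top\cdot)\|_{\mathcal H}^2\le2,\qquad \|1\|_{\mathcal H}^2\le\pi. \tag{10}
$$

**Lemma B.1.** *For $x,y\in\mathbb S$, $\rho(x,y)^2\le S^2L^2\|x-y\|_2$.*

*Proof.* Let $\zeta=x^\top y$ and $\ell=\|x-y\|_2\le2$. Since $\psi_1(1)=1$ and $0\le\psi_1'\le1$, every $\Sigma_l$ lies in $[\zeta,1]$. Therefore
$$
1-\Sigma_l\le\ell^2/2\le\ell,\qquad 1-\psi_0(\Sigma_l)\le\arccos(\zeta)/\pi\le\ell/2.
$$
For numbers $a_i\in[-1,1]$ we have $1-\prod_ia_i\le\sum_i(1-a_i)$. Applying this to (7),
$$
2k(1)-2k(\zeta)=(L-\Theta_L)+(1-\Sigma_L)\le\Big(L+\frac{L(L-1)}4+1\Big)\ell\le L^2\ell.\qquad∎
$$

Define $\mathcal B^+(x,\epsilon)=\mathcal B(x,\epsilon)$ if $L\ge3$, and $\mathcal B^+(x,\epsilon)=\mathcal B(x,\epsilon)\cup\mathcal B(-x,\epsilon)$ if $L=2$.

**Lemma B.2.** *For every $x\in\mathbb S$ and $\epsilon\in(0,1]$, there is $f\in\mathcal H$ such that*
$$
f(x)=1,\qquad |f|\le1\text{ on }\mathbb S,\qquad |f|\le1/T\text{ outside }\mathcal B^+(x,\epsilon),\qquad \|f\|_{\mathcal H}^2\le\Lambda/\epsilon^2.
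$$

*Proof.* Let $q=\Sigma_1=\zeta$ if $L=2$, and $q=\Sigma_2=\psi_1$ if $L\ge3$. In both cases $F=Q\,\psi_0(q)$ for a normalized series $Q$. Put $\ell=\epsilon^2/(SL)^2\le1/4$ and $J=\lceil2\ell^{-2}\log T\rceil\le\frac94\ell^{-2}\log T$. Define
$$
g=\frac12\,Q\sum_{j\ge J}\alpha_jq^{2j+1},\qquad f(y)=\frac{g(x^\top y)}{g(1)}.
$$
Both $g$ and $F/2-g$ have nonnegative coefficients, and so does $k-g$. By (8) and (9),
$$
\|f\|_{\mathcal H}^2\le\frac1{g(1)}\le6\pi\sqrt J\le\frac{9\pi\sqrt{\log T}}{\ell}\le\frac\Lambda{\epsilon^2}.
$$
Moreover, $f(x)=1$ and $|f(y)|\le|q(x^\top y)|^{2J}\le1$.

Now let $y\notin\mathcal B^+(x,\epsilon)$ and $\zeta=x^\top y$. Lemma B.1 gives $\|x-y\|_2>\ell$. If $L\ge3$, convexity of $\psi_1$ gives $0\le q(\zeta)\le(1+\zeta)/2\le1-\ell^2/4$. If $L=2$, we also have $\|x+y\|_2>\ell$, so $|q(\zeta)|\le1-\ell^2/2$. In both cases $|f(y)|\le e^{-J\ell^2/2}\le1/T$. ∎

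**Lemma B.3.** *For $u\in[0,1/4]^T$, $x\in\mathbb S$, $\epsilon\in(0,1]$ and $\lambda>0$,*
$$
\|\phi(x)\|^2_{(M(u)+\lambda I)^{-1}}\ge\frac1{u(\mathcal B^+(x,\epsilon))+1+\lambda\Lambda/\epsilon^2}.
$$

*Proof.* Let $A=M(u)+\lambda I$ and take $f$ from Lemma B.2. By Cauchy–Schwarz,
$$
1=\langle f,\phi(x)\rangle^2\le\|\phi(x)\|_{A^{-1}}^2\|f\|_A^2.
$$
It remains to note that
$$
\|f\|_A^2=\sum_tu_tf(x_t)^2+\lambda\|f\|_{\mathcal H}^2\le u(\mathcal B^+(x,\epsilon))+\frac1{4T}+\frac{\lambda\Lambda}{\epsilon^2}.\qquad∎
$$

**Proof of Lemma 6.1.** The set $\mathcal B^+(x_t,\epsilon)$ is a union of at most two balls of radius $\epsilon$. By monotonicity and Lemma B.3,
$$
d_\lambda\ge d_\lambda(u)=\sum_tu_t\|\phi(x_t)\|^2_{(M(u)+\lambda I)^{-1}}\ge\frac{\sum_tu_t}{2b+1+\lambda\Lambda/\epsilon^2}.\qquad∎
$$

**Lemma B.4.** *If $P$ balls of radius $\epsilon>0$ cover $x_1,\dots,x_T$, then*
$$
d_\lambda(u)\le P+\frac{\epsilon^2}{\lambda S^2}\sum_tu_t.
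$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the features of the $P$ centers. Then $\|(I-\Pi)\phi(x_t)\|\le\epsilon/S$ for all $t$. The operator $E=M(u)(M(u)+\lambda I)^{-1}$ satisfies $E\preceq I$ and $E\preceq M(u)/\lambda$. Hence
$$
\operatorname{tr}E=\operatorname{tr}(\Pi E\Pi)+\operatorname{tr}\big((I-\Pi)E(I-\Pi)\big)\le P+\frac1\lambda\sum_tu_t\|(I-\Pi)\phi(x_t)\|^2.\qquad∎
$$

## C. Proof of Theorem 3.1

We begin with a tail inequality for the running averages. Each record uses only rewards observed after its center was chosen, so no covering of the sphere is needed.

**Lemma C.1.** *With probability at least $1-\delta$, for all $s\le t\le T$ and $\tau\in\mathcal T$,*
$$
\omega(h(x_s)-\tau)-\sqrt{\frac\iota{n_t(s,\tau)}}\ \le\ a_t(s,\tau)\ \le\ \omega(h(x_s)+\tau)+\sqrt{\frac\iota{n_t(s,\tau)}}.
$$

*Proof.* Fix $s,n\in[T]$ and $\tau\in\mathcal T$, and condition on $\mathcal G_s$. Put $q=\mu(h(x_s)+\tau)$. Let $\xi_i$ indicate that $i$ is one of the first $n$ elements of $I_T(s,\tau)$. Then $\xi_i$ is $\mathcal G_i$-measurable, and $\xi_i=1$ implies $\mathbb E[r_i\mid\mathcal G_i]\le q$. For every $\eta\ge0$, iterated conditioning gives
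$$
\mathbb E\Big[\prod_{i=s}^T\Big(\frac{e^{\eta r_i}}{1-q+qe^\eta}\Big)^{\xi_i}\ \Big|\ \mathcal G_s\Big]\le1.
$$
For $p\in[q,1)$, consider the event that $n$ such rounds occur and their average reward is at least $p$. Markov's inequality, optimized over $\eta$, bounds its conditional probability by $e^{-n\,\mathrm{kl}(p,q)}$, where $\mathrm{kl}$ is the Bernoulli relative entropy.

With $\vartheta=\arcsin\sqrt p-\arcsin\sqrt q$, Jensen's inequality gives
$$
\mathrm{kl}(p,q)\ge-2\log\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)=-2\log\cos\vartheta\ge\vartheta^2.
$$
If $\arcsin\sqrt q+\sqrt{\iota/n}\ge\pi/2$, the upper inequality of the lemma cannot fail at count $n$. Otherwise choose $p$ so that $\vartheta=\sqrt{\iota/n}$, which bounds the failure probability by $e^{-\iota}$.

The lower inequality follows on replacing $(h,r_i)$ by $(-h,1-r_i)$. A union bound over at most $2T^3$ events completes the proof. ∎

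We now work on the event of Lemma C.1. By the same symmetry, it suffices to treat $\overline h_t$.

**Part (i).** By the lower inequality of Lemma C.1, every term of the minimum in (3) is at least $h(x_s)+\rho(x,x_s)$. This is at least $h(x)$ by Assumption 2.1.

**Part (ii).** Write $N=N_t(x,\epsilon/20)$. The claim is trivial if $N=0$. It also holds if $\epsilon<10/T$, since then $\dot\mu(z)N\le T/4\le3/\epsilon^2$.

Otherwise there is $\tau\in\mathcal T\cap[\epsilon/10,\epsilon/5]$. Let $s$ be the first round with $\rho(x_s,x)\le\epsilon/20$. By the triangle inequality, $I_t(s,\tau)$ contains all $N$ rounds counted by $N_t(x,\epsilon/20)$. Also $\tau+\rho(x,x_s)\le\epsilon/4$. Definition (3) and Lemma C.1 therefore give
$$
\omega\big(\overline h_t(x)-\epsilon/4\big)\le a_t(s,\tau)+\sqrt{\iota/N}\le\omega\big(h(x)+\epsilon/4\big)+2\sqrt{\iota/N}.
$$
Equivalently,
$$
\frac12\int_{h(x)+\epsilon/4}^{\overline h_t(x)-\epsilon/4}\sqrt{\dot\mu(y)}\,dy\le2\sqrt{\iota/N}. \tag{11}
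$$

Choose an interval of length $\epsilon$ that contains $z$ and lies in $[h(x),\overline h_t(x)]$. Its middle half has length $\epsilon/2$, lies in the range of integration, and is within $3/4$ of $z$. By (2), the left side of (11) is at least $\frac\epsilon4e^{-3/8}\sqrt{\dot\mu(z)}$. Hence
$$
\dot\mu(z)N\le64e^{3/4}\iota/\epsilon^2\le136\,\iota/\epsilon^2.
$$

**Part (iii).** Let $\epsilon=\min\{1,\overline h_t(x)-h(x)\}$, and suppose $\epsilon>0$. Put $u_i=\dot\mu(h(x_i))\mathbf 1\{i\le t\}$. Part (ii) with $z=h(x)$, together with (2), gives $u(\mathcal B(x,\epsilon/20))\le143\iota/\epsilon^2$. Since $L\ge3$, Lemma B.3 yields
$$
\|\phi(x)\|_{H_t^{-1}}^{-2}\le\frac{143\,\iota}{\epsilon^2}+1+\frac{400\lambda\Lambda}{\epsilon^2}\le\frac{400\beta_\lambda}{\epsilon^2}.
$$
Thus $\epsilon\le20\sqrt{\beta_\lambda}\,\|\phi(x)\|_{H_t^{-1}}$. Adding the corresponding bound for $\underline h_t$ proves (iii). ∎

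## D. Proofs for Section 5

### D.1 Proof of Theorem 5.1

**Upper bound.** Since $z_0\le0$, the regret never exceeds $T\mu(z_0)\le2V$. Take $\delta=1/T$ and $\lambda=1/S^2$, so that $\beta_\lambda=O(L^2\log T)$ and $d_\lambda\le\gamma$. We have
$$
\min\{V,\beta_\lambda\gamma\log T\}\le\sqrt{\beta_\lambda\gamma V\log T}.
$$
On the event of Theorem 4.2, the regret is therefore $O(L\log T\cdot\min\{V,\sqrt{\gamma V}\})$. The failure event adds at most $2V/T\le2\min\{V,\sqrt{\gamma V}\}$ to the expectation.

**Lower bound.** Let $\epsilon^2=\min\{1,\gamma/(2V)\}$. Let $\{y_1,\dots,y_P\}$ be a maximal subset of $\mathcal X$ with pairwise $\rho$-distances greater than $\epsilon$. The balls of radius $\epsilon$ around these points cover $\mathcal X$, so Lemma B.4 gives $\gamma\le P+V\epsilon^2\le P+\gamma/2$. Consequently,
$$
P\ge\gamma/2\ge\max\{4,\ V\epsilon^2\}. \tag{12}
$$

Let $f_i$ be the function of Lemma B.2 for the center $y_i$ and radius $\epsilon/2$. Set
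$$
\eta=\frac{\epsilon}{22L(\log T)^{1/4}}\le\frac\epsilon{44},\qquad h_0\equiv z_0-\eta,\qquad h_i=h_0+\eta f_i.
$$
Then $h_i\le z_0$, with equality at $y_i$. By (10),
$$
\|h_i\|_{\mathcal H}\le\sqrt\pi\,(1+|z_0|)+2\eta\sqrt\Lambda/\epsilon\le S/2+S/2.
$$
So $h_i\in\mathcal F$ for every $i\in[P]$.

Fix an algorithm, and let $\mathbb P_i$ be the law of its history under $h_i$. Let $T_i$ count its plays in $\mathcal B^+(y_i,\epsilon/2)$. The balls $\mathcal B(y_i,\epsilon/2)$ are disjoint, and so are their reflections through the origin. Hence $\sum_iT_i\le2T$, and some $i$ satisfies $\mathbb E_0T_i\le2T/P\le T/2$.

For $a,b\le z_0$, Taylor's theorem applied to $\log(1+e^z)$ gives $\mathrm{kl}(\mu(a),\mu(b))\le\nu(a-b)^2/2$. The chain rule, Lemma B.2 and (12) then give
$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac{\nu\eta^2}2\big(\mathbb E_0T_i+1\big)\le\frac{\eta^2V}P+\frac{\eta^2}8\le\frac2{44^2}.
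$$
By Pinsker's inequality, $\mathbb E_iT_i\le T/2+T/44\le3T/4$.

Outside $\mathcal B^+(y_i,\epsilon/2)$ we have $h_i\le z_0-\eta/2$. By (2), each play there costs at least $\nu\eta/4$. Therefore
$$
\mathbb E_i\,\mathrm{Regret}(T)\ge\frac{V\eta}{16}=\frac{\min\{V,\sqrt{\gamma V/2}\}}{352\,L(\log T)^{1/4}}\ge\frac{\min\{V,\sqrt{\gamma V}\}}{500\,L(\log T)^{1/4}}.\qquad∎
$$

### D.2 Proof of Proposition 5.2

**(a)** Let the arms be $e_1,\dots,e_K$, and put $h_i=(\log T)\,F(e_i^\top\cdot)$. By (10), $\|h_i\|_{\mathcal H}\le S$. Since $F(0)=0$ and $F(1)=1$, arm $i$ has mean $T/(T+1)\ge0.9$ and every other arm has mean $1/2$. Also $T\dot\mu(\log T)\le1$.

Under $h=0$, some arm $i$ remains unplayed during the first $\lfloor K/2\rfloor$ rounds with probability at least $1/2$. This event has the same probability under $h_i$, because the other arms have the same reward laws. The expected regret under $h_i$ is thus at least $0.2\lfloor K/2\rfloor\ge K/15$.

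**(b)** Let $n=\lceil16\log T\rceil$. Hoeffding's inequality for random sign vectors and a union bound give unit vectors $y_1,\dots,y_T\in\mathbb R^n$ with pairwise inner products at most $1/2$. Use the features $(y_j,1)/\sqrt2$ and the parameters $\theta_i=4\sqrt2\,(\log T)\,(y_i,-1)$, which have norm $8\log T$. Under $\theta_i$, arm $i$ has mean $1/2$ and every other arm has mean at most $T^{-2}$.

If all rewards are zero, some arm $i$ remains unplayed during the first $\lfloor T/2\rfloor$ rounds with probability at least $1/2$. Under $\theta_i$, this event has probability at least $\frac12(1-T^{-2})^T\ge1/4$. Each of those rounds costs at least $1/2-T^{-2}$, so the expected regret is $\Omega(T)$. ∎
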